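# A Characterization of Approximate Recovery in Structured Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

The labels on the vertices of a graph can often be inferred from noisy observations of whether adjacent labels agree. On grids and expanders the fraction of mistakes vanishes with the noise rate, however large the graph is. On paths it does not. Globerson, Roughgarden, Sontag and Yildirim call the first behavior *approximate recovery*. We determine which graph families admit it: exactly those that keep almost all vertices connected when a small fraction of the edges is deleted at random. The proof gives a converse to the information-percolation inequality. On every graph and at every noise level, the percolation upper bound on what one measurement per edge reveals about a pair of labels is a lower bound on what four measurements reveal. The comparison extends to higher-order parity observations and to cyclic label sets. The criterion can be evaluated by simulation, and with node observations of any fixed positive quality, a linear-time algorithm attains the bound.

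## 1 Introduction

Structured prediction infers many labels jointly, using evidence about how they relate. In image segmentation, for instance, a single pixel says little about whether it is foreground, but two adjacent pixels give good evidence about whether they lie on the same side of a boundary. Globerson et al. [10] model this with a known graph, an unknown binary label at each vertex, and an observation on each edge saying whether its endpoints agree. Each observation is wrong independently with probability $p$. The same model is studied as $\mathbb Z_2$ synchronization and as the censored block model.

How much the observations help depends on the graph. A family admits *approximate recovery* if the optimal fraction of wrong labels tends to zero with $p$, uniformly over its large members. This holds for grids and certain other planar graphs, for expanders, and for graphs with logarithmic minimum cut. It fails for paths [10]. These examples leave a basic question open:

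> Which graph families admit approximate recovery?

There is a natural necessary condition. A corrupted edge is at least as harmful as a missing edge, so the graph must stay mostly connected under random deletions. The *information-percolation inequality* [2, 14] is a sharp form of this observation. The difficulty with a converse is that the learner knows which edges are missing but does not know which are corrupted. One surviving path between two vertices determines their relative label. One uncorrupted path may be hidden among exponentially many corrupted ones.

We prove that the necessary condition is sufficient (Theorem 4.3). This follows from a two-sided bound that holds for each pair of vertices in each finite graph (Theorem 4.1). The bound assumes nothing about degrees, expansion or planarity, allows arbitrary noise channels on the edges, and loses no factor that depends on the size of the graph. Measured in repeated observations, its two sides differ by a factor of four (Corollary 4.2).

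The main step is to add noise of a particular correlated form. The likelihood of a hypothesis about two labels is a sum $\sum_y P(X\mid y)$ over the labelings consistent with it. We show that $\big(\sum_y\sqrt{P(X\mid y)}\big)^2$, once normalized, is the law of a further corrupted copy of $X$, and that the corruption is the same under both hypotheses. The overlap of the two new laws can be computed exactly. It is a ratio of partition functions of a ferromagnetic Ising model, which classical results compare with percolation.

Section 3 explains why existing arguments cannot give the characterization, and Section 4 states the bounds. Section 5 shows how to evaluate the criterion, and Section 6 gives the linear-time algorithm. Proofs are in the appendices.

## 2 Related Work

Globerson et al. [10] bound the error by counting the cuts that can surround a set of mistakes. Foster et al. [9] show that node observations of constant quality make recovery possible on every connected graph, and they obtain sharper rates from tree decompositions. Zheng and Honorio [16] give spectral guarantees. Exact recovery of all labels has been studied through spectral gaps and cut counts [1, 4]. Evans et al. [6] settle reconstruction on trees. Abbe et al. [3] prove that synchronization is possible on $\mathbb Z^d$, by averaging over paths when $d\ge3$ and by a multiscale argument when $d=2$. Easo et al. [5] show that minimal cutsets are at most exponentially numerous in graphs that percolate uniformly from every vertex, which makes cut counting available there. All of these positive results need structure beyond the necessary condition.

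Polyanskiy and Wu [14] and Abbe and Boix-Adserà [2] prove the impossibility direction on general graphs. The closest converse we know is in coding theory. Hązła et al. [12], building on Samorodnitsky [15], derive decoding from errors out of decoding from erasures. They control the weight enumerator of a whole code in order to recover a whole codeword. Approximate recovery requires a bound for individual parities while a constant fraction of the labels remains uncertain.

We use the random-cluster expansion of Fortuin and Kasteleyn [8] and its standard comparison with independent percolation [11, Chapter 3]. It is also well known in statistical physics that averaging two replicas of a disordered Ising model produces a ferromagnet. For example, Fan et al. [7] use this to compute second Rényi moments. Such moments do not by themselves control typical observations. The step that makes them do so is Lemma A.2, which to our knowledge is new.

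## 3 Setup and Limits of Existing Arguments

**Notation.** $G=(V,E)$ is a finite graph with $n$ vertices. Parallel edges are allowed except in Section 6. For $S\subseteq V$, $\partial S$ is the set of edges with exactly one endpoint in $S$. The unknown labeling is $y\in\{\pm1\}^V$. Given $y$, each edge $e=uv$ independently produces an observation $X_e\sim P_e(\cdot\mid y_uy_v)$ from a known channel. We write sums over observations; for densities, replace them by integrals.

The noise on $e$ is measured by its Bhattacharyya coefficient
$$b_e=\sum_o\sqrt{P_e(o\mid +1)\,P_e(o\mid -1)}\in[0,1].$$
For *flip noise* at rate $p$, where $X_{uv}=-y_uy_v$ with probability $p$ and $X_{uv}=y_uy_v$ otherwise, $b_e=2\sqrt{p(1-p)}$. Taking $r$ independent measurements of $e$ replaces $b_e$ by $b_e^r$. We write $b^{\partial S}=\prod_{e\in\partial S}b_e$.

**Problem Setup.** Edge observations determine $y$ at best up to a global sign, so the loss of a labeling $\sigma$ is
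$$d(\sigma,y)=\tfrac1n\min\{\mathrm{Ham}(\sigma,y),\mathrm{Ham}(-\sigma,y)\}.$$
Let $\mathrm{err}(G,p)$ be the minimax expected loss under flip noise at rate $p$. The minimum is over randomized estimators and the maximum is over $y$. For $y$ uniform, we also use the pairwise error
$$\mathrm{mmse}(u,v)=\mathbb E\big(y_uy_v-\mathbb E[y_uy_v\mid X]\big)^2 .$$

The model of [10] also has node observations. Its separation of grids from paths concerns the regime where these are too weak to do more than choose the global sign. By [9], that separation disappears when they have constant quality. We therefore omit them until Section 6.

### 3.1 Why Counting Cuts Is Not Enough: An Example

The usual analysis considers a labeling that agrees with as many edge observations as possible. At least half of the boundary of each component $S$ of its mistakes must be corrupted. This has probability at most $b^{\partial S}$, and one takes a union bound over a suitable family of cuts.

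That argument also works in the *semi-random* model, where each edge is marked with probability $p$ and an adversary decides which marked edges to flip. The next example shows that no argument with this feature can prove the characterization.

Let $H_L$ consist of two cliques with $4^L$ vertices each, together with $2^L$ internally disjoint paths of $L$ edges. The paths all join a vertex $u$ of the first clique to a vertex $v$ of the second.

**Proposition 3.1.** *As $L\to\infty$:*

1. *If edges of $H_L$ are deleted independently with any fixed probability $\delta<1/2$, then with probability $1-o(1)$ one component contains a $1-o(1)$ fraction of the vertices.*
2. *In the semi-random model with any fixed $p>0$, every estimator has worst-case expected loss at least $1/8-o(1)$.*

Under small random noise, a majority vote over the paths handles this graph. Averaging over paths is not a general solution either, as the separate treatment of $\mathbb Z^2$ in [3] illustrates. An arbitrary graph can combine both kinds of structure at many scales.

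### 3.2 Definitions

A *family* is a sequence of graphs $G_1,G_2,\dots$ whose numbers of vertices tend to infinity.

**Definition 1 (Approximate recovery [10]).** A family admits approximate recovery if
$$\lim_{p\downarrow0}\ \limsup_{j\to\infty}\ \mathrm{err}(G_j,p)=0.$$

**Definition 2 (Separation probability).** Delete each edge $e$ independently with probability $\delta_e$. Let $\mathrm{sep}_\delta(u,v)$ be the probability that $u$ and $v$ end up in different components, and let
$$D_G(\delta)=\frac1{n^2}\sum_{u,v\in V}\mathrm{sep}_\delta(u,v).$$

**Definition 3 (Robust connectivity).** A family is robustly connected if
$$\lim_{\delta\downarrow0}\ \limsup_{j\to\infty}\ D_{G_j}(\delta)=0.$$

Summing over components $C$ gives $D_G(\delta)=\mathbb E\big[1-\sum_C(|C|/n)^2\big]$. This lies between the expected fraction of vertices outside a largest component and twice that fraction. Robust connectivity therefore says that one component retains almost all vertices.

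## 4 Error Bounds for Arbitrary Graphs

We first state the bounds for binary labels and edge observations, and then extend them to other measurements. Expressions such as $b^2$ are taken edge by edge.

### 4.1 Pairwise Observations

**Two Labels at a Time.** Our main inequality places the pairwise error between two separation probabilities.

**Theorem 4.1 (Two-sided percolation bound).** *For every graph, every choice of edge channels, and all distinct $u,v\in V$,*
$$\mathrm{sep}_{b^2}(u,v)\ \le\ \mathrm{mmse}(u,v)\ \le\ \frac{\sum_{S:\,u\in S,\ v\notin S}b^{\partial S}}{\sum_{S:\,u,v\notin S}b^{\partial S}}\ \le\ \mathrm{sep}_{2b/(1+b)}(u,v).$$

The first inequality is a form of the known information-percolation bound [2, 14]. The second is the new one, and the third is the random-cluster comparison.

The numerator in the middle is the union bound over mistake sets that separate $u$ from $v$. The theorem allows us to divide it by the corresponding sum over mistake sets that contain neither vertex. On the subgraph formed by the paths of $H_L$, the numerator diverges for every $b>0$, while the ratio is
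$$\left(\frac{(1+b)^L-(1-b)^L}{(1+b)^L+(1-b)^L}\right)^{2^L},$$
which tends to zero whenever $b<1/3$.

**Corollary 4.2 (Four measurements).** *Let $\mathrm{mmse}_4$ denote the pairwise error when every edge is measured four times independently. Then*
$$\mathrm{mmse}_4(u,v)\ \le\ \mathrm{sep}_{b^2}(u,v)\ \le\ \mathrm{mmse}(u,v).$$

**All Labels.** Averaging over pairs answers the question in the introduction.

**Theorem 4.3 (Characterization).** *For every graph $G$ and every $0<p\le1/16$,*
$$\tfrac14\,D_G(2p)\ \le\ \mathrm{err}(G,p)\ \le\ \tfrac12\,D_G(4\sqrt p).$$
*A sample from the posterior under the uniform prior achieves the upper bound. Consequently, a family admits approximate recovery if and only if it is robustly connected.*

Results about percolation now become results about inference. For example, consider connected vertex-transitive graphs of bounded degree and diameter $O(n^{1-\eta})$, for a fixed $\eta>0$. Hutchcroft and Tointon [13] prove that for each $\alpha<1$ there is a deletion probability $\delta>0$ at which these graphs retain a component of size at least $\alpha n$ with probability tending to one. By Theorem 4.3, every such family admits approximate recovery.

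### 4.2 Higher-Order Observations and More Labels

The proof uses only the linear structure of the measurements. In a *linear measurement model*, $y$ is uniform on a finite abelian group $A$. Each $e\in E$ has a homomorphism $\chi_e:A\to\mathbb Z_k$, and we independently observe $X_e\sim P_e(\cdot\mid\chi_e(y))$.

When $k=2$, the channels are arbitrary. When $k>2$, they are symmetric: $X_e$ is correct with probability $1-p_e\ge1/k$ and is otherwise uniform on the wrong values. In both cases $b_e$ is the Bhattacharyya coefficient between two distinct inputs.

The corresponding *erasure model* independently withholds each $\chi_e(y)$ with probability $\delta_e$ and otherwise reveals it exactly.

**Theorem 4.4 (From erasures to errors).** *Let $\varphi:A\to B$ be any homomorphism. The optimal probability of guessing $\varphi(y)$ from $X$ is at least the optimal probability of guessing it in the erasure model with*
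$$\delta_e=\frac{k\,b_e}{1+(k-1)b_e}.$$

This covers node observations and parities on hyperedges of any size. The target may be one label, one parity, or any collection of them recovered jointly.

For labels in $\mathbb Z_k$, let edge $uv$ measure $y_u-y_v$ with symmetric noise at rate $p$, and measure Hamming loss up to a global shift.

**Corollary 4.5.** *For every fixed $k\ge2$, a family admits approximate recovery with labels in $\mathbb Z_k$ if and only if it is robustly connected.*

## 5 Checking the Criterion

Evaluating the bounds requires no inference and no enumeration of cuts. One trial deletes edges at random, finds the components in linear time, and returns $1-\sum_C(|C|/n)^2\in[0,1]$. By Hoeffding's inequality, the average of $\lceil\ln(2/\eta)/(2\varepsilon^2)\rceil$ trials is within $\varepsilon$ of $D_G(\delta)$ with probability at least $1-\eta$.

The same quantity determines the sample complexity of a given graph. Let $r^*$ be the least number of measurements per edge for which the average of $\mathrm{mmse}(u,v)$ over $V^2$ is at most a target $\gamma$. Let $r_0$ be the least integer $r$ with $D_G(b^{2r})\le\gamma$. Applying Corollary 4.2 to the $r$-fold channel gives
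$$r_0\le r^*\le4r_0 .$$

## 6 Efficient Recovery with Node Observations

Suppose each vertex also produces an independent noisy observation of its own label. Form $G^*$ by adding a vertex $*$ with label $+1$ and joining it to every vertex. Node observations are then edge observations of $G^*$, and the optimal squared error for $y_v$ is $\mathrm{mmse}(v,*)$.

In percolation on $G^*$, whether $v$ reaches $*$ can almost always be decided in a subgraph of bounded size. Theorem 4.1 transfers this locality to inference.

**Theorem 6.1.** *Fix $\varepsilon>0$, an edge channel and a node channel, each with finitely many outputs and Bhattacharyya coefficient below $1$. There is an algorithm that, on every simple graph, runs in time $O(n+|E|)$ and outputs estimates $\hat m_v$ such that, for uniform $y$ and every $v$,*
$$\mathbb E(y_v-\hat m_v)^2\ \le\ \mathrm{sep}_{2b/(1+b)}(v,*)+\varepsilon .$$
*The implied constant depends only on the channels and $\varepsilon$. In particular, with four measurements of every edge and vertex, a linear-time algorithm has squared error at most $\varepsilon$ more than that of the optimal estimator with one measurement.*

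The theorem places no smallness condition on either noise level and no bound on the degrees.

## 7 Limitations & Conclusion

Approximate recovery is possible exactly on robustly connected families, and percolation determines the number of measurements needed for pairwise inference up to a factor of four.

Without node observations, our characterization is statistical. We do not give a polynomial-time estimator for all robustly connected families. The constant in Theorem 6.1 is also very large, because the algorithm enumerates the labelings of a neighborhood. We do not know whether the factor four is optimal, or whether the comparison holds for nonabelian labels such as permutations. Proposition 3.1 shows that the characterization does not extend to semi-random noise.

## References

[1] E. Abbe, A. Bandeira, A. Bracher, A. Singer. Decoding binary node labels from censored edge measurements: phase transition and efficient recovery. *IEEE Trans. Network Science and Engineering*, 2014.

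[2] E. Abbe, E. Boix-Adserà. An information-percolation bound for spin synchronization on general graphs. *Annals of Applied Probability*, 2020.

[3] E. Abbe, L. Massoulié, A. Montanari, A. Sly, N. Srivastava. Group synchronization on grids. *Mathematical Statistics and Learning*, 2018.

[4] Y. Chen, C. Suh, A. Goldsmith. Information recovery from pairwise measurements. *IEEE Trans. Information Theory*, 2016.

[5] P. Easo, F. Severo, V. Tassion. Counting minimal cutsets and $p_c<1$. arXiv, 2024.

[6] W. Evans, C. Kenyon, Y. Peres, L. Schulman. Broadcasting on trees and the Ising model. *Annals of Applied Probability*, 2000.

[7] R. Fan, Y. Bao, E. Altman, A. Vishwanath. Diagnostics of mixed-state topological order and breakdown of quantum memory. *PRX Quantum*, 2024.

[8] C. Fortuin, P. Kasteleyn. On the random-cluster model I. *Physica*, 1972.

[9] D. Foster, D. Reichman, K. Sridharan. Inference in sparse graphs with pairwise measurements and side information. *AISTATS*, 2018.

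[10] A. Globerson, T. Roughgarden, D. Sontag, C. Yildirim. Tight error bounds for structured prediction. arXiv:1409.5834. Conference version: How hard is inference for structured prediction? *ICML*, 2015.

[11] G. Grimmett. *The Random-Cluster Model*. Springer, 2006.

[12] J. Hązła, A. Samorodnitsky, O. Sberlo. On codes decoding a constant fraction of errors on the BSC. *STOC*, 2021.

[13] T. Hutchcroft, M. Tointon. Non-triviality of the phase transition for percolation on finite transitive graphs. arXiv, 2021.

[14] Y. Polyanskiy, Y. Wu. Application of the information-percolation method to reconstruction problems on graphs. *Mathematical Statistics and Learning*, 2020.

[15] A. Samorodnitsky. An upper bound on $\ell_q$ norms of noisy functions. *IEEE Trans. Information Theory*, 2020.

[16] V. Zheng, J. Honorio. Provable guarantees for spectral structured prediction. arXiv:2609.18527, 2026.

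## Appendix A: Proofs of the error bounds

We work first in the linear measurement model of Section 4.2 and then specialize to graphs. Replacing $B$ by the image of $\varphi$, assume that $\varphi$ is onto. Write $P(o\mid y)=\prod_eP_e(o_e\mid\chi_e(y))$ and $N=|\ker\varphi|$. For $s\in B$, define
$$P_s(o)=\frac1N\sum_{y:\,\varphi(y)=s}P(o\mid y),\qquad F_s(o)=\sum_{y:\,\varphi(y)=s}\sqrt{P(o\mid y)} .$$
Thus $P_s$ is the law of $X$ given $\varphi(y)=s$. For $\tau\in A$, define the ferromagnetic weights and their sums by
$$w(\tau)=\prod_{e:\,\chi_e(\tau)\ne0}b_e,\qquad Z_s=\sum_{\tau:\,\varphi(\tau)=s}w(\tau),\qquad Z=\sum_{s\in B}Z_s .$$
Note that $Z_0\ge w(0)=1$. For a Markov kernel $K$ and a law $P$, we write $KP$ for the law obtained by passing a sample from $P$ through $K$.

### A.1 Comparison with a ferromagnet

The first lemma says that the normalized geometric mean of two output laws can be simulated from one of them, knowing only the difference of the inputs.

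**Lemma A.1.** *For every $e$ and every nonzero $t\in\mathbb Z_k$, there is a Markov kernel $K_{e,t}$ such that, for all $a\in\mathbb Z_k$,*
$$\sqrt{P_e(\cdot\mid a)\,P_e(\cdot\mid a+t)}=b_e\,K_{e,t}P_e(\cdot\mid a).$$

*Proof.* If $b_e=0$, both sides vanish for any kernel. Assume $b_e>0$.

For $k=2$, the left side does not depend on $a$ and has total mass $b_e$. Let the kernel ignore its input and sample from this measure, normalized.

For $k>2$, put $\alpha=1-p_e$ and $\beta=p_e/(k-1)$, so that $\beta\le\alpha$. The left side equals $\sqrt{\alpha\beta}$ at the outputs $a$ and $a+t$, and equals $\beta$ elsewhere. Set
$$c=\frac{\sqrt\beta}{\sqrt\alpha+\sqrt\beta}\le\frac12,\qquad c'=\beta(1-2c)\ge0 .$$
Then $c(\alpha+\beta)+c'=\sqrt{\alpha\beta}$ and $2c\beta+c'=\beta$. The left side is therefore
$$c\,P_e(\cdot\mid a)+c\,P_e(\cdot\mid a+t)+c',$$
and summing over outputs gives $2c+kc'=b_e$. Let the kernel keep its input with probability $c/b_e$, add $t$ to it with probability $c/b_e$, and output a uniform symbol otherwise. ∎

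The next lemma is the main step.

**Lemma A.2.** *For all $s,s'\in B$,*
$$\sum_oF_s(o)F_{s'}(o)=N\,Z_{s'-s}. \tag{1}$$
*Moreover, there is a single Markov kernel $K$ such that, for every $s\in B$,*
$$KP_s=\frac{F_s^2}{N Z_0}. \tag{2}$$

*Proof.* Let $K_{e,0}$ be the identity kernel. For $\tau\in A$, let $K_\tau$ apply $K_{e,\chi_e(\tau)}$ to coordinate $e$, independently over $e$. Since $\chi_e(y+\tau)=\chi_e(y)+\chi_e(\tau)$, multiplying the identities of Lemma A.1 over the coordinates gives
$$\sqrt{P(\cdot\mid y)\,P(\cdot\mid y+\tau)}=w(\tau)\,K_\tau P(\cdot\mid y).$$
The pairs $(y,y')$ with $\varphi(y)=s$ and $\varphi(y')=s'$ are exactly the pairs $(y,y+\tau)$ with $\varphi(y)=s$ and $\varphi(\tau)=s'-s$. Neither $w(\tau)$ nor $K_\tau$ depends on $y$. Summing over these pairs therefore gives
$$F_sF_{s'}=N\sum_{\tau:\,\varphi(\tau)=s'-s}w(\tau)\,K_\tau P_s .$$
Each $K_\tau P_s$ has total mass one, so summing over $o$ proves (1). Taking $s'=s$ proves (2) with
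$$K=\sum_{\tau\in\ker\varphi}\frac{w(\tau)}{Z_0}\,K_\tau,$$
which is a convex combination of kernels and does not depend on $s$. ∎

For flip noise on a graph with target $y_uy_v$, the kernel $K$ has a simple description. It draws a ferromagnetic Ising configuration conditioned to agree at $u$ and $v$, and replaces the observations on that configuration's cut by fair coins.

Applying $K$ cannot make inference easier. This gives two bounds.

**Lemma A.3.**

1. *The optimal probability of guessing $\varphi(y)$ from $X$ is at least $Z_0/Z$.*
2. *If $B=\mathbb Z_2$, the minimum mean squared error for $(-1)^{\varphi(y)}$ is at most $Z_1/Z_0$.*

*Proof.* For part 1, let $M(o)=\max_sF_s(o)$ and $T(o)=\sum_sF_s(o)$. Pass $X$ through $K$ to obtain $o$, and guess an $s$ maximizing $F_s(o)$. Since $\varphi(y)$ is uniform, (2) shows that this succeeds with probability
$$\frac{\sum_oM(o)^2}{|B|\,NZ_0}.$$
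By (1), $\sum_o\sum_sF_s(o)^2=|B|NZ_0$ and $\sum_oT(o)^2=|B|NZ$. Also $\sum_sF_s^2\le MT$ pointwise. The Cauchy–Schwarz inequality gives
$$(|B|NZ_0)^2\le\Big(\sum_oM(o)^2\Big)\,|B|NZ,$$
so the success probability is at least $Z_0/Z$.

For part 2, the minimum mean squared error is
$$\sum_o\frac{2P_0(o)P_1(o)}{P_0(o)+P_1(o)}\le\sum_o\sqrt{P_0(o)P_1(o)},$$
where terms with zero denominator are omitted. For each output $o'$, Cauchy–Schwarz gives
$$\sum_oK(o'\mid o)\sqrt{P_0(o)P_1(o)}\le\sqrt{KP_0(o')\,KP_1(o')}=\frac{F_0(o')F_1(o')}{NZ_0}.$$
Summing over $o'$ and using (1), we obtain $\sum_o\sqrt{P_0(o)P_1(o)}\le Z_1/Z_0$. ∎

### A.2 Comparison with erasures

The following is the random-cluster comparison [8, 11], written for linear measurements.

**Lemma A.4.** *$Z_0/Z$ is at least the optimal probability of guessing $\varphi(y)$ in the erasure model with $\delta_e=kb_e/(1+(k-1)b_e)$.*

*Proof.* For $R\subseteq E$, put
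$$A_R=\{\tau\in A:\chi_e(\tau)=0\text{ for all }e\in R\},\qquad g(R)=\frac1{|\varphi(A_R)|}.$$
The function $g$ is nondecreasing in $R$. If exactly the measurements in $R$ are revealed, then $y$ is uniform on a coset of $A_R$, and $\varphi(y)$ is uniform on a coset of $\varphi(A_R)$. The optimal guess is then correct with probability $g(R)$.

Let $\pi(R)=\prod_{e\in R}(1-b_e)\prod_{e\notin R}b_e$. Expanding the product,
$$w(\tau)=\prod_e\big(b_e+(1-b_e)\mathbf 1[\chi_e(\tau)=0]\big)=\sum_R\pi(R)\,\mathbf 1[\tau\in A_R].$$
Since $|A_R\cap\ker\varphi|=|A_R|\,g(R)$, it follows that
$$Z=\sum_R\pi(R)|A_R|,\qquad Z_0=\sum_R\pi(R)|A_R|\,g(R).$$
Thus $Z_0/Z=\mathbb E_{R\sim\nu}\,g(R)$, where $\nu(R)=\pi(R)|A_R|/Z$.

Fix $e$ and $Q\subseteq E\setminus\{e\}$. The group $A_{Q\cup\{e\}}$ is the kernel of $\chi_e$ on $A_Q$, so $|A_Q|\le k|A_{Q\cup\{e\}}|$. Whenever the conditioning event has positive probability,
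$$\nu\big(e\notin R\ \big|\ R\setminus\{e\}=Q\big)=\frac{b_e|A_Q|}{b_e|A_Q|+(1-b_e)|A_{Q\cup\{e\}}|}\le\delta_e .$$
By averaging, the same bound holds given the states of any subset of the other coordinates.

Generate $R\sim\nu$ one coordinate at a time from independent uniform variables $U_e\in[0,1]$. Omit $e$ when $U_e$ is at most its conditional probability of omission given the earlier coordinates. Then $R$ contains $R'=\{e:U_e>\delta_e\}$, which is distributed as the revealed set in the erasure model. Hence $Z_0/Z=\mathbb E\,g(R)\ge\mathbb E\,g(R')$. ∎

*Proof of Theorem 4.4.* Combine part 1 of Lemma A.3 with Lemma A.4. ∎

### A.3 Theorem 4.1 and Corollary 4.2

**Upper bounds.** Identify $\{\pm1\}^V$ with $A=\mathbb Z_2^V$. For an edge $e=ij$, take $\chi_e(\tau)=\tau_i+\tau_j$, and take $\varphi(\tau)=\tau_u+\tau_v$. If $\tau$ is the indicator of $S$, then $w(\tau)=b^{\partial S}$. Complementing $S$ preserves both $w$ and $\varphi$, so the ratio in Theorem 4.1 equals $Z_1/Z_0$. Part 2 of Lemma A.3 gives the second inequality.

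In the erasure model, $y_uy_v$ is determined if $u$ and $v$ are connected by revealed edges. Otherwise it is uniform, because negating the component of $u$ preserves everything revealed. With $a=\mathrm{sep}_{2b/(1+b)}(u,v)$, Lemma A.4 therefore gives $Z_0/(Z_0+Z_1)\ge1-a/2$. Hence
$$\frac{Z_1}{Z_0}\le\frac a{2-a}\le a .$$

**Lower bound.** For completeness, we give the edge-by-edge argument underlying [2, 14]. We claim that replacing the channel on one edge $e$ by an erasure channel with erasure probability $b_e^2$ cannot increase $\mathrm{mmse}(u,v)$, whatever the other channels are.

Condition throughout on the observations of all other edges. Let $s=y_uy_v$, let $z$ be the product of the labels at the ends of $e$, and let $\lambda=\Pr(z=1)$. If $\lambda\in\{0,1\}$, the channel on $e$ is irrelevant, so assume otherwise. Since $z$ is binary, we can write $\mathbb E[s\mid z]=c_0+c_1z$. Given $z$, the variable $X_e$ is independent of $s$. The law of total variance gives
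$$\mathbb E\,\mathrm{Var}(s\mid X_e)=\mathbb E\,\mathrm{Var}(s\mid z)+c_1^2\,\mathbb E\,\mathrm{Var}(z\mid X_e).$$
Only the last factor depends on the channel of $e$. Writing $P_\pm=P_e(\cdot\mid\pm1)$,
$$\mathbb E\,\mathrm{Var}(z\mid X_e)=4\lambda(1-\lambda)\sum_o\frac{P_+(o)P_-(o)}{\lambda P_+(o)+(1-\lambda)P_-(o)}\ge4\lambda(1-\lambda)\,b_e^2 .$$
The inequality is Cauchy–Schwarz, since the denominators sum to one. The erasure channel gives exactly the right side, which proves the claim. After all the channels are replaced, the error is $\mathrm{sep}_{b^2}(u,v)$. ∎

*Proof of Corollary 4.2.* Four measurements have coefficient $b_e^4$, and $2b_e^4/(1+b_e^4)\le b_e^2$ because $1+b_e^4\ge2b_e^2$. Separation probabilities are nondecreasing in every $\delta_e$, so Theorem 4.1 gives both inequalities. ∎

### A.4 Theorem 4.3 and Corollary 4.5

Write the labels additively in $\mathbb Z_k$. Let $\rho(\sigma,y)$ be the fraction of pairs $(u,v)\in V^2$ with $\sigma_u-\sigma_v\ne y_u-y_v$. If $f_c$ is the fraction of vertices with $\sigma_v-y_v=c$, then $d=1-\max_cf_c$ and $\rho=1-\sum_cf_c^2$. Since $(\max_c f_c)^2\le\sum_cf_c^2\le\max_cf_c$,
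$$d\le\rho\le2d. \tag{3}$$

**Upper bounds.** Let $\sigma$ be a posterior sample under the uniform prior. Adding a fixed $\tau$ to $y$ adds $\tau_u-\tau_v$ to each observation and translates the posterior by $\tau$. So the expected loss of $\sigma$ is the same for every $y$, and we may take $y$ uniform. Given $X$, the labelings $\sigma$ and $y$ are then independent and identically distributed.

For $k=2$, they disagree on the pair $(u,v)$ with probability $\mathrm{mmse}(u,v)/2$. Also $2b/(1+b)\le2b\le4\sqrt p$. By (3) and Theorem 4.1,
$$\mathbb E\,d\le\mathbb E\,\rho\le\tfrac12D_G(4\sqrt p).$$

For general $k$, let $\mu$ be the posterior law of $y_u-y_v$. The pair disagreement probability is
$$\mathbb E\Big[1-\sum_s\mu(s)^2\Big]\le2\,\mathbb E\big[1-\max_s\mu(s)\big]\le2\,\mathrm{sep}_\delta(u,v),$$
where the last step is Theorem 4.4 with $\delta=kb/(1+(k-1)b)$. Hence $\mathbb E\,d\le2D_G(\delta)$, and $\delta\to0$ as $p\to0$.

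**Lower bounds.** Take $y$ uniform. The noise can be generated by replacing each measurement with a uniform symbol with probability $p'=pk/(k-1)$. Tell the estimator which edges were replaced. If deleting those edges separates $u$ from $v$, then $y_u-y_v$ is still uniform given its information. Every estimator therefore has $\mathbb E\,\rho\ge(1-1/k)D_G(p')$, and (3) gives $\mathbb E\,d\ge D_G(p')/4$. For $k=2$ we have $p'=2p$.

Taking $\limsup$ along the family and then letting $p\downarrow0$ proves both characterizations. ∎

### A.5 Proposition 3.1

For part 1, put $m=4^L$. Two given vertices of a clique have no surviving path of length two with probability at most $(3/4)^{m-2}$. By a union bound, both cliques remain connected with probability $1-o(1)$. The probability that none of the joining paths survives is
$$\big(1-(1-\delta)^L\big)^{2^L}\le\exp\big(-(2(1-\delta))^L\big)=o(1).$$
The paths have fewer than $L2^L=o(m)$ interior vertices, which proves the claim.

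For part 2, take $y$ uniform and $L$ large enough that $\theta=1-(1-p)^L\ge1/2$. The adversary leaves clique edges unchanged. Independently on each path that contains a marked edge, it flips the first marked edge with probability $1/(2\theta)$. The parity of the number of flips on each path is then uniform.

Condition on the labels in the cliques. The true edge products along a path are uniform among the sign vectors whose product is $y_uy_v$. After the flips, the observed vector is uniform on $\{\pm1\}^L$, independently across paths. Negating the labels of the second clique therefore leaves the law of $X$ unchanged. Every estimator errs with probability $1/2$ on each pair with one vertex in each clique. These pairs form a $1/2-o(1)$ fraction of $V^2$, so (3) gives $\mathbb E\,d\ge1/8-o(1)$. ∎

## Appendix B: Proof of Theorem 6.1

In percolation on $G^*$ with deletion probabilities $2b/(1+b)$, let $t>0$ be the survival probability of an edge of $G$, and let $h>0$ be that of an edge at $*$. Choose integers $L\ge2$ and then $\Delta>L$ such that
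$$(1-h)^L\le\varepsilon/2,\qquad L\cdot\Pr\big[\mathrm{Bin}(\Delta-L,t)<L\big]\le\varepsilon/2 .$$

**Algorithm.** Let $\Gamma(u)$ be the first $\min\{\Delta,\deg u\}$ neighbors of $u$. For each $v$, let $G_v$ consist of $v$ and all vertices and edges on walks from $v$ of at most $L$ steps, where each step goes from a vertex $u$ into $\Gamma(u)$. This graph has at most $(\Delta+1)^L$ vertices. Let $\hat m_v$ be the conditional expectation of $y_v$ given the edge and node observations in $G_v$. Enumerating the labelings of $G_v$ computes it in constant time.

**Analysis.** Apply Theorem 4.1 to $G_v^*$. Fixing $y_*=+1$ makes no difference, since the observations and the target are invariant under a global sign change. The theorem bounds $\mathbb E(y_v-\hat m_v)^2$ by the probability that $v$ is separated from $*$ in $G_v^*$. It suffices to show that, with probability at most $\varepsilon$, this separation occurs in $G_v^*$ but not in $G^*$.

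Start with $C=\{v\}$. While $|C|<L$ and some $u\in C$ is unprocessed, process $u$ as follows: inspect the edges from $u$ to $\Gamma(u)\setminus C$, and add the endpoints of the surviving ones to $C$. Every inspected edge lies in $G_v$, no edge is inspected twice, and fewer than $L$ vertices are processed. There are three possible outcomes.

*Case 1: the process ends with $|C|\ge L$.* No edge at $*$ has been inspected. The conditional probability that all edges from $C$ to $*$ are deleted is at most $(1-h)^L\le\varepsilon/2$.

*Case 2: it ends with $|C|<L$, and some processed vertex has degree greater than $\Delta$.* When that vertex was processed, at least $\Delta-L$ new edges were inspected and fewer than $L$ survived. By a union bound over the processing steps, this case has probability at most $\varepsilon/2$.

*Case 3: it ends with $|C|<L$, and every vertex of $C$ has degree at most $\Delta$.* Every edge of $G$ leaving $C$ has been inspected and found deleted. If $v$ is separated from $*$ in $G_v^*$, then all edges from $C$ to $*$ are deleted too, so $v$ is separated from $*$ in $G^*$.

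This proves the displayed bound. For the last assertion, apply it to the fourfold channels. Then use $2b^4/(1+b^4)\le b^2$ and the lower bound of Theorem 4.1 on $G^*$. ∎

## Appendix C: Tightness and comparison with existing bounds

**The two deletion probabilities.** For flip noise on a tree, $1-\mathrm{mmse}(u,v)=\prod_e(1-2p_e)^2=\prod_e(1-b_e^2)$, with products over the path from $u$ to $v$. The lower bound in Theorem 4.1 is thus an equality on trees.

For $r$ parallel edges with flip noise, Chernoff's theorem gives $\mathrm{mmse}(u,v)=b^{r+o(r)}$, while $\mathrm{sep}_\delta(u,v)=\delta^r$. No universal upper bound can therefore use a deletion probability $\delta<b$. Our value $2b/(1+b)$ is within a factor of two of the best possible, and its order $\sqrt p$ is necessary.

**Cut counting.** If $u$ and $v$ are separated, then every edge of some minimal $u$–$v$ cut $Q$ has been deleted. Theorem 4.1 therefore implies
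$$\mathrm{mmse}(u,v)\le\sum_Q\prod_{e\in Q}2b_e,$$
where the sum is over minimal cuts. Up to the factor two per edge, this is the union bound described in Section 3.1. On $H_L$ the sum diverges for every fixed $p>0$, whereas Theorem 4.3 and Proposition 3.1 give $\mathrm{err}(H_L,p)\to0$ for every $p<1/64$.
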